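# Principal Surfaces of Log-Concave Distributions: Limits on the Gain over Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal curves and surfaces are meant to summarize a distribution better than a line or a plane can. We bound the improvement when the density is log-concave. Suppose that a $k$-dimensional $C^2$ principal surface has no ambiguity points in the support shrunk about the mean by a factor $\rho>1/2$. We prove that it explains at most $C_\rho k^2$ times the variance of the first principal component, whatever the number of variables. For log-concave densities with a bounded sub-Gaussian constant, $k^2$ can be replaced by the optimal order $k$.

The threshold $1/2$ is sharp. For every smaller $\rho$ there are isotropic log-concave densities, in high dimension, for which such a surface explains almost all the variance.

We also give a lower bound on the distance. A $C^2$ surface with no ambiguity points in the interior of the support leaves at least $ck^{-5}$ times the residual variance of the first $k$ principal components. The factor $k^{-5}$ cannot be improved beyond order $1/k$.

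# Chapter 1. Introduction

Suppose we wish to describe a cloud of points in $p$-space by one or two coordinates. We can project the points onto a line or a plane, or we can let the summary bend. Hastie (1984) defined the bent summaries, principal curves and surfaces, by asking that each of their points be the mean of the data projecting there. When the cloud is a thin shell around a curved object, the advantage of bending is plain. We ask how large it can be when the cloud is a single convex lump, that is, when its density is log-concave.

Some restriction on the surface is needed, since a long enough curve passes close to everything. Hastie proposed one that has no tuning parameter. His smooth subclass $\mathcal F_c(h)$ consists of the principal curves whose projection index is continuous on the support of the density $h$, and there is a corresponding class of surfaces. He showed that continuity excludes *ambiguity points*, which have more than one nearest point on the curve. He also suggested informally that such curves must be nearly straight when the noise is large.

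In high dimension it is not clear that this restricts the fit. For the uniform distribution on a cube with unit variances, the largest ball in the support has radius $\sqrt3$, while a typical observation is about $\sqrt p$ from the center. A surface has a long way to travel and many directions in which to turn. We nevertheless obtain the following for log-concave densities and $C^2$ surfaces of dimension $k$.

- A principal surface with no ambiguity points inside the support explains at most $1+\epsilon$ times as much variance as the first $Ck^2/\epsilon$ principal components, for $0<\epsilon\le1$. Here $C$ is an absolute constant.
- A bound free of $p$ survives if we exclude ambiguity points only from the support shrunk by a factor $\rho>1/2$. No such bound holds for $\rho<1/2$.
- No surface, principal or not, that is free of ambiguity points inside the support can reduce the residual variance of $k$ principal components by more than a factor $Ck^5$.

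The paper is arranged as follows.

- Chapter 2 gives the definitions and the standard facts we use.
- Chapter 3 motivates and states the results.
- Chapter 4 proves the bounds.
- Chapter 5 contains the examples that limit them.
- Chapter 6 discusses related work and the gaps that remain.

# Chapter 2. Background and Motivation

## 2.1. Linear and non-linear summaries.

Throughout, $X$ is a random vector in $\mathbb R^p$ with mean $0$ and a log-concave density $h$. We write $K$ for the interior of its support, and take $h=0$ off $K$. The covariance matrix $\Sigma$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_p^2$. The first $r$ principal components explain the variance
$$V_r=\sigma_1^2+\dots+\sigma_r^2,$$
with $V_r=\operatorname{tr}\Sigma$ for $r\ge p$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

A *$k$-surface*, for $1\le k<p$, is a non-empty closed subset $M$ of $\mathbb R^p$ that is a $k$-dimensional $C^2$ submanifold without boundary. Almost every $x$ has a unique nearest point $\pi(x)$ on $M$. We put
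$$D^2(M)=\mathbf E\|X-\pi(X)\|^2,\qquad V(M)=\operatorname{tr}\Sigma-D^2(M).$$

**Definition.** $M$ is a *principal surface* if $\mathbf E(X\mid\pi(X))=\pi(X)$ almost surely. It is *unambiguous* on an open set $\Omega$ if every point of $\Omega$ has exactly one nearest point on $M$.

For a principal surface, conditioning on $\pi(X)$ gives
$$V(M)=\mathbf E\|\pi(X)\|^2=\mathbf E\langle X,\pi(X)\rangle. \tag{2.1}$$

Our proofs use the smoothness of $M$ only near $\pi(\Omega)$. They therefore also cover surfaces with edges, provided no point of $\Omega$ projects onto an edge.

## 2.2. Log-concave densities.

We use four standard facts.

**(F1)** Marginals of log-concave functions are log-concave. If $f,f_1,f_2\ge0$ are measurable and $f(\frac{u_1+u_2}2)^2\ge f_1(u_1)f_2(u_2)$ for all $u_1,u_2$, then $(\int f)^2\ge\int f_1\int f_2$. This is the Prékopa–Leindler inequality (Prékopa 1973).

**(F2)** A log-concave density $g$ on $\mathbb R^\ell$ with mean $0$ has $\|g\|_\infty\le e^\ell g(0)$ (Fradelizi 1997).

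**(F3)** If $g$ also has identity covariance, then $g(w)\ge2^{-\ell}g(0)$ for $\|w\|\le1/9$ (Lovász and Vempala 2007, Theorem 5.14).

**(F4)** There is an absolute $c_0>0$ such that $\mathbf Ee^{\langle\theta,X\rangle}\le e$ whenever $\theta'\Sigma\theta\le c_0^2$. This follows from the exponential tail bound of Borell (1974).

We call $X$ *sub-Gaussian with constant $b$* if $\mathbf Ee^{\langle\theta,X\rangle}\le\exp(b^2\theta'\Sigma\theta/2)$ for all $\theta$. Normal distributions, and uniform distributions on boxes and ellipsoids, have this property with an absolute $b$.

# Chapter 3. The Limits of an Unambiguous Summary

We state the results here and postpone the proofs.

## 3.1. The variance explained.

If $K=\mathbb R^p$, a surface that is unambiguous on $K$ is convex (Motzkin 1935), and hence flat. To obtain a useful statement for such densities too, we allow the distribution to be trimmed to a convex set $Q$. The main case is $Q=K$, where the last term of (3.1) vanishes.

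**Theorem 3.1.** *Let $X$ be log-concave with mean $0$. Let $Q$ be an open convex set with $\mathbf P(X\in Q)\ge1/2$ and $\mathbf E(X\mid X\in Q)=0$. Let $1/2<s<\rho\le1$. If $M$ is a principal $k$-surface that is unambiguous on $\rho Q$, then*
$$V(M)\le\frac{s^2}{2s-1}\Big(V_r+\mathbf E\big[\|X\|^2;\,X\notin Q\big]\Big),\qquad r=\Big\lceil\frac{Ck^2}{(\rho-s)^2}\Big\rceil. \tag{3.1}$$
*If $X$ is also sub-Gaussian with constant $b$, we may take $r=\lceil Cb^2k/(\rho-s)\rceil$.*

**Corollary.** *Let $M$ be a principal $k$-surface of a log-concave $X$ with mean $0$.*

1. *If $M$ is unambiguous on $K$ and $0<\epsilon\le1$, then $V(M)\le(1+\epsilon)V_r$ with $r=\lceil Ck^2/\epsilon\rceil$. In the sub-Gaussian case $r=\lceil Cb^2k/\sqrt\epsilon\,\rceil$ suffices.*
2. *If $M$ is unambiguous on $\rho K$, where $1/2<\rho\le1$, then $V(M)\le Ck^2\sigma_1^2/(2\rho-1)^3$. In the sub-Gaussian case $V(M)\le Cb^2k\sigma_1^2/(2\rho-1)^2$.*
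3. *If $X\sim N(0,I_p)$ and $M$ is unambiguous on the ball $\|x\|<\rho\sqrt p$, where $\rho>1/2$, then $V(M)\le C_\rho k$, with $C_\rho$ depending only on $\rho$.*

The order $k$ in the sub-Gaussian statements is optimal. A coordinate $k$-plane is an unambiguous principal surface of the uniform distribution on a cube, and it explains $k\sigma_1^2$.

For a uniform distribution the set $\rho K$ has probability $\rho^p$. Thus for fixed $\rho<1$, the hypothesis concerns a region that the data almost never visit. The region cannot be made much smaller.

**Theorem 3.2.** *Fix $k\ge1$ and $0<\rho<1/2$. For every large $p$ there is a uniform distribution on a convex body in $\mathbb R^p$, with mean $0$ and $\Sigma=I$, that has a principal $k$-surface $M$ with the following properties. It is diffeomorphic to $\mathbb R^k$, it is unambiguous on $\rho K$, and $V(M)=p-o(p)$.*

## 3.2. The distance that remains.

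Theorem 3.1 says little when the first $k$ components already explain nearly everything. In that case we want to know how much of the small remainder a surface can remove.

**Theorem 3.3.** *Let $X$ be log-concave, and let $M$ be any $k$-surface that is unambiguous on $K$. Then*
$$D^2(M)\ge\frac{10^{-4}}{kN^2}\sum_{j>k}\sigma_j^2,\qquad N=\min\Big\{p,\ \frac{(k+1)(k+2)}2\Big\}.$$

For curves and two-dimensional surfaces the factor is bounded below by an absolute constant. Example 5.2 shows that it must decrease with $k$, even for principal surfaces.

## 3.3. Why the bounds hold.

An unambiguous surface cuts a convex region into complete flat sections. If the surface explains much variance, typical sections must lie far out in the tails. Spreading the distribution a little would then add mass to most of the sections at once. This is impossible, since the total mass is one.

To leave room for the spreading, we first shrink the distribution by a factor $s$. Self-consistency guarantees that the surface still explains at least $(2s-1)V(M)$ of the variance of $sX$. This is the source of the threshold $1/2$.

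# Chapter 4. Theory for Unambiguous Surfaces

## 4.1. The sets of projection are complete sections.

For $y\in M$ let $T_y$ and $N_y$ be the tangent and normal spaces. For $x\in y+N_y$ put
$$S_y(x)=I-A_{x-y},\qquad J_y(x)=\det S_y(x),$$
where $A_w$ is the symmetric $k\times k$ matrix of the second fundamental form in the normal direction $w$. The entries of $S_y(x)$ are affine in $x$. The following lemma is standard in substance; compare Federer (1959, Theorem 4.8).

**Lemma 4.1.** *Let $M$ be unambiguous on an open convex set $\Omega$. For $y\in\pi(\Omega)$, the set of points of $\Omega$ that project to $y$ is the whole section $F_y=(y+N_y)\cap\Omega$. On $F_y$ the matrix $S_y$ is positive definite and $J_y^{1/k}$ is concave. For measurable $\phi\ge0$,*
$$\int_\Omega\phi\,dx=\int_{\pi(\Omega)}\int_{F_y}\phi\,J_y\;dx\,dy. \tag{4.1}$$

**Proof.** Uniqueness of the nearest point implies that $\pi$ is continuous on $\Omega$. The distance $d$ to $M$ is therefore $C^1$ on $\Omega\setminus M$, with unit gradient.

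Let $x\in\Omega\setminus M$ and $y=\pi(x)$. By Peano's theorem there is a short path with $x(0)=x$ and $\dot x=\nabla d$. Along it
$$d(x)+t=d(x(t))\le\|x(t)-y\|\le\|x(t)-x\|+\|x-y\|\le t+d(x).$$
So $x(t)$ lies beyond $x$ on the ray from $y$, and it still projects to $y$.

Hence $x=y+\alpha(x'-y)$ for some $0\le\alpha<1$ and some $x'$ that projects to $y$. This is also true, trivially, when $x=y$. The inequality $\|z-x'\|\ge\|y-x'\|$ now gives
$$2\langle z-y,\,x-y\rangle\le\alpha\|z-y\|^2\qquad(z\in M). \tag{4.2}$$
Letting $z\to y$ along curves in $M$ shows that $S_y(x)\succeq(1-\alpha)I$.

There is a constant $C_y$ such that $|\langle z-y,w\rangle|\le C_y\|w\|\|z-y\|^2$ for all $z\in M$ and $w\in N_y$. Near $y$ this holds because $M$ is $C^2$, and away from $y$ it follows from the Cauchy–Schwarz inequality. Together with (4.2), it shows that $x+w$ projects to $y$ for all small $w\in N_y$.

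The points of $\Omega$ projecting to $y$ thus form a non-empty, relatively open and relatively closed subset of the convex set $F_y$. So they fill it.

Concavity of $J_y^{1/k}$ is Minkowski's determinant inequality. Formula (4.1) is the change of variables $(y,w)\mapsto y+w$, whose Jacobian is $\det(I-A_w)$. ∎

## 4.2. Most sections are not far out in the tails.

In this section and the next, $Y$ has mean $0$ and a log-concave density $g$, which is positive exactly on an open convex set $G$. The $k$-surface is unambiguous on $\Omega=\tau G$ for some $\tau>1$. It need not be principal.

For $1\le a\le\tau$, the density $g_a(x)=a^{-p}g(x/a)$ of $aY$ vanishes off $\Omega$. Define
$$\Phi_a(y)=\int_{F_y}g_aJ_y .$$
By (4.1) each $\Phi_a$ integrates to one. The density of $\pi(Y)$ is $\Phi_1$, and the conditional density of $Y$ on $F_y$ is $gJ_y/\Phi_1(y)$.

Fix $y$ with $\Phi_1(y)>0$. Write $T=T_y$ and $J=J_y$. Let $\xi$ be the orthogonal projection of $y$ onto $T$, and let $g_T$ be the marginal density of $Y$ on $T$. We measure how far out the section lies by
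$$q(y)=\log\frac{\|g_T\|_\infty}{g_T(\xi)}\ \ge0 .$$
The subspace $T$ changes with $y$, so bounds for a fixed marginal do not control $q(\pi(Y))$. The next lemma is the main step of the paper.

**Lemma 4.2.** *With $\delta=1-1/\tau$ and $q=q(\pi(Y))$,*
$$\mathbf E\exp\big(\delta(q-k)/2\big)\le2^k .$$
*In particular $\mathbf Eq^2\le Ck^2/\delta^2$.*

**Proof.** Define $a\in(1,\tau)$ by $1/a=(1+1/\tau)/2$. Take points $u_1\in\xi+N_y$ and $u_2\in\xi/\tau+N_y$, both in $G$. Their midpoint $u$ lies in $\xi/a+N_y$.

By Lemma 4.1, both $u_1$ and $\tau u_2$ belong to $F_y$. So does their convex combination
$$au=\frac a2\,u_1+\frac a{2\tau}\,(\tau u_2).$$
Since $J^{1/k}$ is concave and positive on $F_y$, we have $J(au)\ge(a/2)^kJ(u_1)$. We also have $g(u)^2\ge g(u_1)g(u_2)$.

For $t>0$ put $H(t)=\int_{F_y}g\,1\{J>t\}$, and note that $H(t)\le g_T(\xi)$. Applying (F1) on the three parallel flats gives
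$$\int_{\xi/a+N_y}g(u)\,1\{J(au)>(a/2)^kt\}\,du\ \ge\ \sqrt{H(t)\,g_T(\xi/\tau)}\ \ge\ H(t)\sqrt{\frac{g_T(\xi/\tau)}{g_T(\xi)}} .$$

Now integrate over $t$. We have $\int H\,dt=\Phi_1(y)$. Also $\Phi_a(y)=a^{-k}\int_{\xi/a+N_y}g(u)J(au)\,du$, so the left side integrates to $2^k\Phi_a(y)$. Therefore
$$2^k\,\Phi_a(y)\ge\Phi_1(y)\sqrt{g_T(\xi/\tau)/g_T(\xi)} . \tag{4.3}$$

By the log-concavity of $g_T$ and (F2),
$$\frac{g_T(\xi/\tau)}{g_T(\xi)}\ge\Big(\frac{g_T(0)}{g_T(\xi)}\Big)^{\delta}\ge e^{\delta(q(y)-k)} .$$
Integrating (4.3) over $y$ proves the first claim.

Markov's inequality then gives $\mathbf P\big(q>k+2(k\log2+t)/\delta\big)\le e^{-t}$ for $t\ge0$. This implies the second claim. ∎

## 4.3. The mean of a section.

Let $m(y)=\mathbf E(Y\mid\pi(Y)=y)$ and $\Lambda(\theta)=\log\mathbf Ee^{\langle\theta,Y\rangle}$.

**Lemma 4.3.** *For every $\theta$ and every $y$ with $\Phi_1(y)>0$,*
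$$\langle\theta,m(y)\rangle\le q(y)+k\log16+2\Lambda(\theta)+\Lambda(-\theta).$$

**Proof.** We may assume that $\Lambda(\pm\theta)$ are finite. Write $\mathbf E_F$ for expectation under the log-concave density $g/g_T(\xi)$ on $F_y$. The conditional law of $Y$ is this law weighted by $J$. We treat the weight and the section separately.

*The weight.* Since $J^{1/k}$ is concave, the function $R(t)=\mathbf P_F(J^{1/k}>t)$ is log-concave by (F1), and $R(0)=1$. Hence $R(t+t')\le R(t)R(t')$. Multiplying by $k^2(tt')^{k-1}$ and integrating over $t,t'>0$ gives
$$\mathbf E_FJ^2\le\binom{2k}k(\mathbf E_FJ)^2\le4^k(\mathbf E_FJ)^2. \tag{4.4}$$

*The section.* For $\eta\in T$ let
$$L_\theta(\eta)=\int_{\eta+N_y}g(x)e^{\langle\theta,x\rangle}dx .$$
This function is log-concave and has integral $e^{\Lambda(\theta)}$. Integrating $L_\theta(\frac{\xi+\eta}2)\ge\sqrt{L_\theta(\xi)L_\theta(\eta)}$ over $\eta$ gives
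$$2^ke^{\Lambda(\theta)}\ge L_\theta(\xi)^{1/2}\int L_\theta^{1/2}.$$

The Cauchy–Schwarz inequality gives $g_T^2\le L_\theta L_{-\theta}$. So by Hölder's inequality,
$$\|g_T\|_\infty^{-1/3}\le\int g_T^{2/3}\le\Big(\int L_\theta^{1/2}\Big)^{2/3}e^{\Lambda(-\theta)/3}.$$
Combining the last two displays,
$$\mathbf E_Fe^{\langle\theta,x\rangle}=\frac{L_\theta(\xi)}{g_T(\xi)}\le4^k\exp\big(q(y)+2\Lambda(\theta)+\Lambda(-\theta)\big). \tag{4.5}$$

Finally, by the inequalities of Jensen and Cauchy–Schwarz,
$$e^{\langle\theta,m(y)\rangle}\le\Big(\frac{\mathbf E_F\,Je^{\langle\theta,x\rangle/2}}{\mathbf E_FJ}\Big)^2\le\frac{\mathbf E_FJ^2}{(\mathbf E_FJ)^2}\;\mathbf E_Fe^{\langle\theta,x\rangle}.$$
The lemma follows from (4.4) and (4.5). ∎

## 4.4. The bound on the variance explained.

**Proof of Theorem 3.1.** Let $Y$ have the law of $X$ given $X\in Q$. It is log-concave with mean $0$, and $G=K\cap Q$. The enlarged surface $M/s$ is unambiguous on $\tau G$ with $\tau=\rho/s$. Thus $\delta=1-s/\rho\ge\rho-s$. We apply the lemmas to $Y$ and $M/s$, and write $m$ for the conditional mean of $Y$ given its projection onto $M/s$.

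*Step 1: reduction to $m$.* Let $\pi$ be the projection onto $M$ itself. The point $\pi(x)/s$ lies on $M/s$, so
$$\|x\|^2-d^2(x,M/s)\ge\frac2s\langle x,\pi(x)\rangle-\frac1{s^2}\|\pi(x)\|^2 .$$
By (2.1), the right side has expectation $(2s-1)V(M)/s^2$ under $h$.

Off $Q$ we bound the left side by $\|x\|^2$. On $Q$ we use
$$\mathbf Ed^2(Y,M/s)\ge\mathbf E\|Y-m\|^2=\mathbf E\|Y\|^2-\mathbf E\|m\|^2 .$$
This gives
$$\frac{2s-1}{s^2}\,V(M)\le\mathbf P(X\in Q)\,\mathbf E\|m\|^2+\mathbf E\big[\|X\|^2;\,X\notin Q\big]. \tag{4.6}$$

*Step 2: the size of $m$.* Since $\mathbf P(X\in Q)\ge1/2$, we have $\Lambda(\theta)\le\log2+\log\mathbf Ee^{\langle\theta,X\rangle}$. In Lemma 4.3 take the supremum over $\theta'\Sigma\theta\le c_0^2$ and use (F4). This gives
$$\|\Sigma^{-1/2}m\|\le C(q+k).$$
In the sub-Gaussian case take $\theta=\Sigma^{-1}m/(3b^2)$ instead. This gives
$$\|\Sigma^{-1/2}m\|^2\le Cb^2(q+k).$$
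In either case Lemma 4.2 yields $\mathbf E\|\Sigma^{-1/2}m\|^2\le r$, with $r$ as in the theorem.

*Step 3: comparison with principal components.* Put
$$B=\mathbf P(X\in Q)\,\Sigma^{-1/2}\,\mathbf E(mm')\,\Sigma^{-1/2}.$$
Then $\operatorname{tr}B\le r$. Also $0\preceq B\preceq I$, because $\mathbf Emm'\preceq\mathbf EYY'\preceq\Sigma/\mathbf P(X\in Q)$.

In an eigenbasis of $\Sigma$, the diagonal entries of $B$ therefore lie in $[0,1]$ and sum to at most $r$. Hence
$$\mathbf P(X\in Q)\,\mathbf E\|m\|^2=\sum_j\sigma_j^2B_{jj}\le V_r .$$
Substituting in (4.6) proves (3.1). ∎

**Proof of the corollary.** For part 1 take $Q=K$, $\rho=1$ and $s=1-\sqrt\epsilon/4$. Then $s^2/(2s-1)=1+(1-s)^2/(2s-1)\le1+\epsilon$.

For part 2 take $Q=K$ and $s=(2\rho+1)/4$, and use $V_r\le r\sigma_1^2$.

For part 3 we may assume $\rho\le1$. Choose $\gamma>1$ with $\rho/\gamma>1/2$, and let $Q$ be the open ball of radius $\gamma\sqrt p$. It has probability at least $1/2$. By the chi-squared tail bound, $\mathbf E[\|X\|^2;X\notin Q]$ is bounded uniformly in $p$. Apply the sub-Gaussian case of the theorem with $\rho/\gamma$ in place of $\rho$. ∎

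## 4.5. The bound on the distance.

Here we use a further property of $J_y$. It depends on $x$ only through the $k(k+1)/2$ entries of $S_y(x)$. Each section can therefore be studied in a marginal whose dimension is bounded in terms of $k$.

**Proof of Theorem 3.3.** Apply Lemma 4.1 with $\Omega=K$, and then change coordinates to $Z=\Sigma^{-1/2}X$. The sets $F_y$ remain complete sections of the support by flats of codimension $k$. Formula (4.1) persists, with each $J_y$ multiplied by a positive constant.

Put $s=1-1/N$. Define $\Phi_1$ and $\Phi_s$ as in section 4.2, using the densities of $Z$ and $sZ$. Both integrate to one, since $sK\subset K$. We claim that for each $y$ and each unit vector $\omega$ parallel to $F_y$,
$$\Phi_1(y)\,\operatorname{Var}\big(\langle\omega,Z\rangle\mid\pi(X)=y\big)\ge\frac{10^{-4}}{kN^2}\,\Phi_s(y). \tag{4.7}$$

*Step 1: reduction to a marginal.* Let $W$ be the subspace spanned by the $k$ directions orthogonal to $F_y$, by $\omega$, and by the gradients along $F_y$ of the entries of $S_y$. Its dimension $\ell$ is at most $N$.

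Let $g$ be the marginal density of $Z$ on $W$, and put $g_s(z)=s^{-\ell}g(z/s)$. Let $F$ be the intersection of $W$ with the flat containing $F_y$. Integrating out $W^\perp$ gives $\Phi_s(y)=\int_Fg_sJ$. In the same way, the left side of (4.7) equals
$$I=\int_F\zeta^2gJ,\qquad\zeta(z)=\langle\omega,z\rangle-\mathbf E\big(\langle\omega,Z\rangle\mid\pi(X)=y\big).$$
The matrix $S_y$ is positive definite at every point of $F$ where $g>0$, because such a point is the image of a point of $F_y$.

*Step 2: moving along $\omega$.* Let $|u|\le u_0=1/(9N)$. By (F2) and (F3), $g(Nu\omega)\ge(2e)^{-N}\|g\|_\infty$. Since $s^{-\ell}\le4$, log-concavity gives
$$g(z+u\omega)\ge g(z/s)^s\,g(Nu\omega)^{1/N}\ge\frac{g(z/s)}{2e}\ge\frac{g_s(z)}{8e}. \tag{4.8}$$

Suppose $z\in F$ and $g_s(z)>0$. By (4.8), $S_y(z+u\omega)$ is positive definite for $|u|\le u_0$. Hence
$$J(z+u\omega)=J(z)\prod_{i=1}^k(1+a_iu)$$
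with real $a_i$ satisfying $|a_i|\le1/u_0$. For $|u|\le u_1=u_0/\sqrt{2k}$ it follows that
$$J(z+u\omega)\,J(z-u\omega)\ge J(z)^2\big(1-ku^2/u_0^2\big)\ge J(z)^2/2. \tag{4.9}$$

*Step 3: the variance on a section.* Translate the variable of integration in $I$ by $u\omega$ and by $-u\omega$, and average the two expressions. The arithmetic–geometric mean inequality, with (4.8) and (4.9), gives
$$I\ge\frac1{8\sqrt2\,e}\int_F|\zeta^2-u^2|\,g_sJ\qquad(|u|\le u_1).$$
Average the cases $u=0$ and $u=u_1$, and use $\zeta^2+|\zeta^2-u_1^2|\ge u_1^2$. We get
$$I\ge\frac{u_1^2}{16\sqrt2\,e}\,\Phi_s(y)=\frac{\Phi_s(y)}{2592\sqrt2\,e\,kN^2}.$$
Since $2592\sqrt2\,e<10^4$, this proves (4.7).

*Step 4: summing over sections.* Let $\Gamma_y$ be the conditional covariance of $Z$. Let $\Pi_y$ be the orthogonal projector onto the $p-k$ directions parallel to $F_y$. Then (4.7) says that
$$\Phi_1(y)\,\Gamma_y\succeq\frac{10^{-4}}{kN^2}\,\Phi_s(y)\,\Pi_y .$$
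Every orthogonal projector of rank $p-k$ satisfies $\operatorname{tr}(\Sigma\Pi_y)\ge\sum_{j>k}\sigma_j^2$. Therefore
$$D^2(M)\ge\mathbf E\big\|X-\mathbf E(X\mid\pi(X))\big\|^2=\int\Phi_1(y)\operatorname{tr}(\Sigma\Gamma_y)\,dy\ge\frac{10^{-4}}{kN^2}\sum_{j>k}\sigma_j^2 .\qquad∎$$

# Chapter 5. Examples

## Example 5.1. A cylinder over a ball.

This example proves Theorem 3.2. It shows that

- a principal curve can explain nearly all the variance of an isotropic log-concave distribution, and
- it can do so while keeping its ambiguity points out of $\rho K$, for any fixed $\rho<1/2$.

Let $n=p-k$ and $X=(U,Z)$. Here $U$ is uniform on $[-\sqrt3,\sqrt3]^k$, and $Z$ is independent of $U$ and uniform on the ball of radius $R=\sqrt{n+2}$ in $\mathbb R^n$. Then $\Sigma=I$.

*Sorting the coordinates.* For $z\in\mathbb R^n$, let $z^*$ list the values $|z_i|$ in decreasing order. We first check that
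$$\mathbf E\|Z^*-\mathbf EZ^*\|^2=o(n). \tag{5.1}$$
The vector $Z$ is a standard normal vector multiplied by a scalar that tends to $1$ in probability. So the empirical law of the $|Z_i|$ converges in probability to the half-normal law, in the quadratic Wasserstein distance.

If $\tilde Z$ is an independent copy, then $n^{-1}\|Z^*-\tilde Z^*\|^2$ is the squared Wasserstein distance between the two empirical laws. It is bounded and tends to $0$ in probability. Its mean therefore tends to $0$, which is (5.1).

*A self-consistent finite set.* Choose $a\in\mathbb R^n$ to minimize
$$\Delta(a)=\mathbf E\min\{\|Z\|^2,\ \|Z^*-a\|^2\}.$$
The function $\Delta$ is continuous, is at most $n$, and equals $n$ for $\|a\|\ge2R$. So a minimizer exists, and $\Delta(a)=o(n)$ by (5.1).

For large $n$ the event $\mathcal E=\{\|Z^*-a\|<\|Z\|\}$ therefore has positive probability. We must have $a=\mathbf E(Z^*\mid\mathcal E)$, for otherwise moving $a$ to this mean would lower $\Delta$. In particular $a_1>\dots>a_n>0$.

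Let $\mathcal A$ consist of $0$ and all signed permutations of $a$. Write $Z=OZ^*$, where the signed permutation $O$ is uniformly distributed and independent of $Z^*$. By the rearrangement inequality, the nearest point $\hat Z$ of $\mathcal A$ to $Z$ is almost surely $Oa$ on $\mathcal E$, and $0$ off $\mathcal E$.

Since $Oa$ determines $O$, and $\mathbf EO=0$, we obtain $\mathbf E(Z\mid\hat Z)=\hat Z$. Consequently
$$\|a\|^2\ge\mathbf E\|\hat Z\|^2=n-\Delta(a)=n-o(n). \tag{5.2}$$

*The surface.* Fix $L>R+\sqrt3$. In $\mathbb R\times\mathbb R^n$, with coordinates $(u_1,z)$, take the finitely many parallel segments $[-L,L]\times\{v\}$ for $v\in\mathcal A$. Join them end to end by disjoint smooth arcs in the region $|u_1|\ge L$. Prolong the two free ends to infinity in that region. This gives a smooth, properly embedded curve. Let $M$ be its product with the remaining $k-1$ coordinates of $u$.

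Every point of the support is within $R$ of the piece of $M$ with $z=0$, and more than $R$ from the part with $|u_1|\ge L$. So the joining arcs receive no mass, and $\pi(X)=(U,\hat Z)$. Thus $M$ is a principal surface with $D^2(M)=\Delta(a)=o(p)$.

Finally, a point $(u,z)$ of $\rho K$ has $\|z\|<\rho R$. By (5.2), this is less than $\|a\|/2$ for large $n$. Its only nearest point on $M$ is then $(u,0)$. This proves Theorem 3.2. ∎

## Example 5.2. The half-ball.

This example shows that

- an unambiguous principal surface can improve on principal components, and
- the factor in Theorem 3.3 must depend on $k$.

Let $p=k+1$, and let $X$ be uniform on $\{\|x\|<1,\ x_1>0\}$. We leave $X$ uncentered for convenience. Let $M$ be the sphere about the origin with radius $\mathbf E\|X\|=p/(p+1)$.

The only ambiguity point of $M$ is the origin, which is not in $K$. Since $\|X\|$ is independent of $X/\|X\|$, the sphere is a principal surface, and
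$$D^2(M)=\operatorname{Var}\|X\|=\frac p{(p+1)^2(p+2)} .$$

The first $k$ eigenvalues of $\Sigma$ equal $1/(p+2)$. The last is $\operatorname{Var}X_1\sim(1-2/\pi)/p$, because $\sqrt p\,X_1$ tends to the half-normal law together with its moments. Hence
$$\frac{D^2(M)}{\sum_{j>k}\sigma_j^2}\sim\frac1{(1-2/\pi)\,k}\qquad(k\to\infty).$$

There is a gain already for $k=1$. In that case $D^2(M)=1/18\approx0.056$, while $\sigma_2^2=1/4-16/(9\pi^2)\approx0.070$.

# Chapter 6. Discussion and Conclusions

## 6.1. Related work.

### 6.1.1. Self-consistent curves.

The closest earlier work is Hastie (1984, sections 3.1.4.1, 4.3 and 4.5). It introduces the smooth subclass, derives its qualitative geometry, and argues that for a uniform disk the subclass contains only diameters. The identity (2.1) is his variance decomposition; see also Hastie and Stuetzle (1989).

Duchamp and Stuetzle (1996) showed that planar principal curves are saddle points of the distance. Beinert et al. (2021) study the differential equations of principal curves in higher dimension. Their quarter circle of radius $2/3$ is the planar prototype of Example 5.2. Absence of ambiguity points also appears in Gerber and Whitaker (2013), where it links weak principal curves to ordinary ones.

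Tarpey, Li and Flury (1995) relate self-consistent points of elliptical distributions to principal components. Example 5.1 uses the familiar construction of such points by minimization. We know of no earlier bound, free of $p$, on the gain of unambiguous principal surfaces for general log-concave densities.

### 6.1.2. Other ways of limiting a non-linear summary.

Kégl et al. (2000) constrain the length of the curve. Delattre and Fischer (2020) show that the resulting optimal curves are not self-consistent when the constraint is active.

Bounds on the volume and reach of a surface control its complexity through covering numbers, as in Baraniuk and Wakin (2009). We assume no volume bound. Cohen et al. (2022) bound the worst-case performance of summaries with Lipschitz encoders and decoders. Our bounds concern mean squared error and involve no Lipschitz constant.

### 6.1.3. Convexity.

Decomposing a measure into flat log-concave pieces is the idea behind the localization method; see Klartag (2017). Inequality (4.4) is a known reverse Hölder inequality of the type introduced by Berwald (1947). The steps we believe to be new are the comparisons of a section under two dilations, in (4.3) and (4.7), and their use with self-consistency in (4.6).

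## 6.2. Conclusions.

For log-concave densities we have found the following.

- A principal curve or surface that is unambiguous inside the support explains little more than a bounded number of principal components, however large $p$ is.
- A principal surface that does much better must have ambiguity points in $\rho K$, for any fixed $\rho>1/2$. It need not have any when $\rho<1/2$.
- For curves and two-dimensional surfaces that are unambiguous inside the support, bending reduces the residual variance by at most an absolute factor.

Some gaps remain. Without the sub-Gaussian assumption we do not know whether $k^2$ in Theorem 3.1 can be replaced by $k$. The best factor in Theorem 3.3 lies between the orders $k^{-5}$ and $k^{-1}$. We have not treated $\rho=1/2$ itself. Our absolute constants are also far from what Example 5.2 suggests, so the bounds describe behaviour in high dimension and are not useful numerical guides for small $p$.
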